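# Representation theorems for partial exchangeability beyond gambles of finite structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Bock, Van Camp, Diniz and de Cooman represented partially exchangeable sets of desirable gambles by sets of polynomials, for gambles that depend on finitely many variables. We determine exactly when such a representation holds for gambles that depend on all the variables. We allow countably many groups of finite-valued variables, each finite or countably infinite, and require indifference to all permutations within groups. We treat continuous gambles, for which the coherence axioms are unchanged, and bounded Borel gambles, for which gains on null events are not required to be desirable. On either domain, every coherent, partially exchangeable set of desirable gambles has a representation if and only if two conditions hold. First, only finitely many groups with at least two members have at least as many possible values as members. Second, for some constant $C$, at most $(n!)^C$ groups have any given finite size $n\ge2$. The same criterion governs lower previsions on Borel gambles. The proof rests on a uniform spectral gap for products of factorially many alternating groups.

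*Keywords:* Partial exchangeability; Sets of desirable gambles; Lower previsions; de Finetti's representation theorem; Spectral gap

## 1. Introduction

This paper asks whether partially exchangeable variables still have a de Finetti representation when a subject may bet on all of them at once. The answer depends on the sizes of the groups, and we determine exactly how.

Under partial exchangeability [2], variables are divided into groups, and their order within each group is judged irrelevant. De Bock et al. [1] expressed this judgement in terms of sets of desirable gambles [3]. Their main result [1, Theorem 22] concerns finitely many infinite groups of finite-valued variables. It states that the coherent, partially exchangeable sets correspond one-to-one with the Bernstein coherent sets of polynomials on a product of simplices. This generalised results for a single sequence [4,5], which have also been extended to choice functions [6].

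These theorems concern gambles of *finite structure*, which depend on finitely many variables. They do not cover a discounted stream of rewards, or a bet on a limiting frequency. Taking limits does not close the gap. Desirability need not survive uniform limits, and finitely additive models of coin tossing can violate the strong law [7].

We keep the variables finite-valued, but admit countably many groups of any finite or countably infinite size, and all permutations within them. We then enlarge the domain to the continuous gambles and to the bounded Borel gambles. Our main result, Theorem 5, says that the representation holds on either domain *if and only if* the groups satisfy the factorial condition of Definition 3. This condition holds in the setting of Ref. [1]. For binary variables it also allows $n!$ groups of every size $n$, but neither $n^{n^2}$ groups of every size $n$ nor infinitely many pairs. On continuous gambles, the axioms of Ref. [1] apply unchanged. On Borel gambles, gains on null events must be exempted from desirability, and the representation becomes coherent in the ordinary sense.

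The proof draws on two lines of work. The first is the Ruziewicz problem on finitely additive invariant measures. Margulis [8], Sullivan [9] and Drinfeld [10] solved it for Lebesgue sets using spectral gaps, and Slutsky [11] recently settled it for Borel sets. Proposition 3 is a counterpart for products of finite symmetric groups. Its proof borrows from online routing in expanders [12] the idea of serving endangered vertices in advance.

The second is the construction of expanders from alternating groups, due to Kassabov [13]. Products and large powers of these groups are studied in Refs. [14,15]. Our threshold requires factorially many copies, a range we have not found in the literature. Proposition 2 reaches it by combining the argument of Burger [16] and Shalom [17] for relative property (T) with a small-bias code in the style of Ref. [18]. Codes were earlier used to make semidirect products expand in Ref. [19].

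Section 2 recalls the uncertainty models, and Section 3 introduces the variables and parameters. Section 4 defines partial exchangeability and treats finite blocks of variables. Section 5 contains the representation theorems, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. Sets of desirable gambles and related concepts

A *gamble* is a bounded real function, with supremum norm $\|f\|$. We write $f>0$ if $f\ge0$ and $f\ne0$, and $\mathbb I_A$ for the indicator of $A$. Let $\mathcal K$ be a linear space of gambles containing the constants, and let $\mathcal K^+$ be a convex cone in $\mathcal K_{>0}:=\{f\in\mathcal K:f>0\}$.

**Definition 1** *(Coherence [4]).* A set $\mathcal D\subseteq\mathcal K$ is *coherent relative to* $(\mathcal K,\mathcal K^+)$ if

- D1. $0\notin\mathcal D$;
- D2. $\mathcal K^+\subseteq\mathcal D$;
- D3. $\lambda f\in\mathcal D$ whenever $f\in\mathcal D$ and $\lambda>0$;
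- D4. $f_1+f_2\in\mathcal D$ whenever $f_1,f_2\in\mathcal D$.

*Ordinary* coherence is the case $\mathcal K^+=\mathcal K_{>0}$. The set $\mathcal D$ is *compatible* with a linear space $\mathcal I\subseteq\mathcal K$ of indifferent gambles if $\mathcal D+\mathcal I\subseteq\mathcal D$. In that case no desirable gamble is indifferent, by D1.

A *coherent lower prevision* on $\mathcal K$ is a superadditive, positively homogeneous real functional $\underline P$ with $\underline P(f)\ge\inf f$. It is a *linear prevision* if it is linear. It is compatible with $\mathcal I$ if $\underline P(f+u)=\underline P(f)$ for all $f\in\mathcal K$ and $u\in\mathcal I$.

## 3. Modelling countably many groups of variables

### 3.1. Variables and domains

Let $G$ be a non-empty finite or countable set. Group $i\in G$ consists of variables $X_{ij}$, $j\in J_i$, where $J_i$ is $\{1,\dots,n_i\}$ or $\mathbb N$. In the latter case we put $n_i=\infty$. These variables take values in a finite set $\mathcal X_i$ with $q_i\ge2$ elements. The possibility space $\Omega:=\prod_i\mathcal X_i^{J_i}$ is compact in the product topology. We consider three domains of gambles on $\Omega$,
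$$\overline{\mathcal G}\subseteq\mathcal C\subseteq\mathcal B,$$
consisting of the gambles of finite structure, the continuous gambles and the Borel gambles.

**Running example.** Patients in a trial are divided into strata, and $X_{ij}\in\{0,1\}$ records whether patient $j$ of stratum $i$ recovers. For an infinite stratum, the discounted reward $\sum_j2^{-j}X_{ij}$ lies in $\mathcal C$ but not in $\overline{\mathcal G}$. A bet that its recovery rate converges lies in $\mathcal B$ but not in $\mathcal C$. □

### 3.2. Parameters

For a finite group, $\Theta_i$ is the set of count vectors. Each count vector determines the uniform distribution on its *atom*, the set of sequences with those counts. For an infinite group, $\Theta_i$ is the simplex of mass functions on $\mathcal X_i$, each of which determines an i.i.d. law. For $\theta\in\Theta:=\prod_i\Theta_i$, let $\mu_\theta$ be the product of these laws, and put
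$$\operatorname{Mn}(f)(\theta):=\int f\,d\mu_\theta\qquad\text{for all }f\in\mathcal B.$$

Let $\hat\theta\colon\Omega\to\Theta$ record the counts in the finite groups and the limiting relative frequencies in the infinite ones, with a fixed default where a limit does not exist. This map is Borel, and the strong law gives
$$\operatorname{Mn}(h\circ\hat\theta)=h\qquad\text{for every Borel gamble }h\text{ on }\Theta.\tag{1}$$

A *Bernstein gamble* on $\Theta$ is a finite product of factors belonging to different groups. A finite group contributes the indicator of a count vector, and an infinite group a Bernstein basis polynomial of any degree. The linear span of the Bernstein gambles is the algebra $\mathcal V(\Theta)$ of *polynomial gambles*.

For each of the three domains $\mathcal K$, we set
$$\mathcal K^+:=\{f\in\mathcal K:f\ge0,\ \operatorname{Mn}(f)\ne0\}.$$
Every non-empty open set has positive probability under some $\mu_\theta$. Hence $\mathcal K^+=\mathcal K_{>0}$ for $\mathcal K=\overline{\mathcal G}$ and $\mathcal K=\mathcal C$.

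**Proposition 1.** *The images of the three domains and their cones are as follows.*

| $\mathcal K$ | $\operatorname{Mn}(\mathcal K)$ | $\operatorname{Mn}(\mathcal K^+)$ |
|---|---|---|
| $\overline{\mathcal G}$ | $\mathcal V(\Theta)$ | non-zero finite sums of non-negative multiples of Bernstein gambles |
| $\mathcal C$ | all continuous gambles on $\Theta$ | non-zero continuous gambles that are countable sums of such multiples |
| $\mathcal B$ | all Borel gambles on $\Theta$ | all Borel gambles $h>0$ |

Coherence relative to the first pair is Bernstein coherence [1, Definition 10]. Series of the kind in the second row are familiar from Bernoulli factories [20].

## 4. Partial exchangeability and finite blocks

### 4.1. Defining partial exchangeability

The product $\mathcal P:=\prod_i\operatorname{Sym}(J_i)$ acts on $\Omega$ by $(\pi x)_{ij}=x_{i\pi_i^{-1}(j)}$. For each domain $\mathcal K$, let
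$$\mathcal I_{\mathcal K}:=\operatorname{span}\{f-f\circ\pi:f\in\mathcal K,\ \pi\in\mathcal P\}.$$
Only finite linear combinations are taken. Since each $\mu_\theta$ is $\mathcal P$-invariant, $\operatorname{Mn}$ vanishes on $\mathcal I_{\mathcal K}$.

**Definition 2** *(Partial exchangeability).* A set of desirable gambles in $\mathcal K$ is called *coherent* if it is coherent relative to $(\mathcal K,\mathcal K^+)$. Such a set, or a coherent lower prevision on $\mathcal K$, is *partially exchangeable* if it is compatible with $\mathcal I_{\mathcal K}$.

On $\overline{\mathcal G}$, it makes no difference whether a permutation may move infinitely many indices, so this is the notion of Ref. [1]. On larger domains, such permutations are needed. For a single binary sequence, $f=\sum_k2^{-k}(X_{2k}-X_{2k+1})$ is continuous and has $\operatorname{Mn}(f)=0$. Its average over the permutations of the first $N$ indices is never the zero gamble. So permutations of finitely many indices do not make it indifferent.

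### 4.2. The factorial condition

**Definition 3** *(Factorial condition).* The groups satisfy the *factorial condition* if

- F1. only finitely many $i\in G$ have $2\le n_i\le q_i$;
- F2. there is some $C\in\mathbb N$ such that, for every finite $n\ge2$, at most $(n!)^C$ groups have size $n$.

The infinite groups are not restricted at all.

**Running example.** The condition holds for any countable collection of infinite strata, and for one stratum of each finite size. It fails for infinitely many matched pairs, and for infinitely many triples. □

### 4.3. Averaging over finite blocks

Let $\mathbb S$ be a countable product of finite symmetric groups. By a *representation* of $\mathbb S$ we mean a finite-dimensional unitary representation that depends on finitely many factors. For $H\subseteq\mathbb S$ and a vector $\xi$, put $d_H(\xi):=\sup_{h\in H}\|h\xi-\xi\|$. We call $H$ *controlled* if there are a finite $S\subseteq\mathbb S$ and a constant $c$ such that $d_H\le c\,d_S$ in every representation.

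**Proposition 2** *(Uniform spectral gap). Let $C\in\mathbb N$, and let $(n_l)_{l\in L}$ be a countable family of integers $n_l\ge243$ in which each $n$ occurs at most $(n!)^C$ times. Then $\prod_l\operatorname{Alt}(n_l)$ is controlled in $\prod_l\operatorname{Sym}(n_l)$.*

For a finite $S\subseteq\mathcal P$ and gambles $\phi=(\phi_s)_{s\in S}$, write
$$\partial_S\phi:=\sum_{s\in S}(\phi_s-\phi_s\circ s),\qquad\|\phi\|:=\max_s\|\phi_s\|.$$
A *block* is a finite set of variables from one group. For a family of disjoint blocks, Definition 3 is read with the block sizes in place of the $n_i$.

**Proposition 3.** *Consider disjoint blocks that satisfy the factorial condition. Let $Ef(x)$ be the expectation of $f$ after the entries of $x$ in every block are shuffled, uniformly and independently. There are a finite $S\subseteq\mathcal P$ and a constant $c$ such that, for every $f\in\mathcal B$, we have $f-Ef=\partial_S\phi$ with $\phi_s\in\mathcal B$ and $\|\phi\|\le c\|f\|$.*

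## 5. Representation theorems

A representation can exist for all models only if every gamble with $\operatorname{Mn}(f)=0$ is indifferent. The next result settles when this happens.

**Theorem 4** *(Indifferent gambles).*

*(i) Every $f\in\overline{\mathcal G}$ with $\operatorname{Mn}(f)=0$ belongs to $\mathcal I_{\overline{\mathcal G}}$.*

*(ii) Suppose the factorial condition holds. There are a finite $S\subseteq\mathcal P$ and a constant $c$ such that, for $\mathcal K\in\{\mathcal C,\mathcal B\}$, every $f\in\mathcal K$ with $\operatorname{Mn}(f)=0$ equals $\partial_S\phi$ with $\phi_s\in\mathcal K$ and $\|\phi\|\le c\|f\|$.*

*(iii) Suppose the factorial condition fails. Then some $f\in\mathcal C$ has $\operatorname{Mn}(f)=0$ and $f\notin\mathcal I_{\mathcal B}$. Moreover, some Borel event $Z$ has $\operatorname{Mn}(\mathbb I_Z)=0$, while $P(\mathbb I_Z)\ge1/2$ for a partially exchangeable linear prevision $P$ on $\mathcal B$.*

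Part (ii) explains our choice of $\mathcal B^+$. Under the factorial condition, the non-negative Borel gambles outside $\mathcal B^+$ are indifferent, so D2 cannot be extended to any of them.

**Theorem 5** *(Representation). Let $\mathcal K$ be $\overline{\mathcal G}$, $\mathcal C$ or $\mathcal B$, and in the last two cases assume the factorial condition. A set $\mathcal D\subseteq\mathcal K$ is coherent and partially exchangeable if and only if*
$$\mathcal D=\{f\in\mathcal K:\operatorname{Mn}(f)\in\mathcal H\}\tag{2}$$
*for some $\mathcal H$ that is coherent relative to the pair $(\operatorname{Mn}(\mathcal K),\operatorname{Mn}(\mathcal K^+))$ of Proposition 1. This $\mathcal H$ is unique and equals $\operatorname{Mn}(\mathcal D)$.*

*If the factorial condition fails, then each of $\mathcal C$ and $\mathcal B$ contains a coherent, partially exchangeable set that is not of the form (2) for any set $\mathcal H$.*

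For $\mathcal K=\overline{\mathcal G}$, this is the result of Ref. [1, Theorems 12 and 22], with finite and infinite groups combined. Our contribution concerns the other two domains.

**Theorem 6** *(Representation for lower previsions). Under the factorial condition, a lower prevision $\underline P$ on $\mathcal B$ is coherent and partially exchangeable if and only if $\underline P=\underline R\circ\operatorname{Mn}$ for a coherent lower prevision $\underline R$ on the Borel gambles on $\Theta$. This $\underline R$ is unique and given by $\underline R(h)=\underline P(h\circ\hat\theta)$. If the condition fails, some partially exchangeable linear prevision on $\mathcal B$ has no such representation.*

The Borel representation also gives a behavioural meaning to the difference between Bernstein coherence and ordinary coherence.

**Corollary 7.** *Assume the factorial condition. Let $\mathcal D_0\subseteq\overline{\mathcal G}$ be coherent and partially exchangeable, with representation $\mathcal H_0$. Then $\mathcal D_0=\mathcal D\cap\overline{\mathcal G}$ for some coherent, partially exchangeable $\mathcal D\subseteq\mathcal B$ if and only if $\mathcal H_0$ is coherent in the ordinary sense on $\mathcal V(\Theta)$.*

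Not every $\mathcal H_0$ qualifies. For one binary sequence with success probability $t$, the smallest Bernstein coherent set omits $(t-1/2)^2$, since all its elements are positive at $t=1/2$.

## 6. Conclusions

For finite-valued variables, the factorial condition is exactly what is needed to carry the representation of Ref. [1] over to continuous or Borel gambles. Its necessity comes from a counting argument. An indifferent gamble involves finitely many permutations, and these treat too many groups alike when the condition fails. Its sufficiency shows that there is no other obstruction: one fixed finite set of permutations then generates all indifferent gambles.

We have not tried to minimise that set or the constants. Infinite state spaces, and symmetries such as row–column exchangeability, are not treated here.

## Appendix A. Proofs

We use the following four published results.

- **(K)** [13] There are $k\in\mathbb N$ and $\kappa>0$ such that every $\operatorname{Alt}(n)$, $n\ge5$, contains elements $s_1,\dots,s_k$ with $\sum_j\|s_j\xi-\xi\|^2\ge\kappa\|\xi\|^2$ for all vectors $\xi$ in all unitary representations without non-zero fixed vectors.
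- **(LS)** [21] There is a constant $c$ such that, for every non-trivial conjugacy class $K$ of a finite non-abelian simple group $H$, we have $K^b=H$ whenever $b\ge c\log|H|/\log|K|$.
- **(EJ)** [22] The group $\mathrm{EL}_3(\mathbb Z[t_1,\dots,t_5])$ generated by the elementary matrices has property (T). That is, there are a finite subset $S$ and a constant $c$ such that every vector $\xi$ of every unitary representation is within $c\,d_S(\xi)$ of a fixed vector.
- **(H)** [23] A map from a finite abelian group to itself whose values sum to zero is the difference of two bijections.

We also use a *halving argument*. Suppose every $f$ in a class of gambles can be written as $\partial_S\phi+f'$, with $f'$ in the same class, $\|\phi\|\le c\|f\|$ and $\|f'\|\le\|f\|/2$. Iterating and summing then gives $f=\partial_S\phi$ with $\|\phi\|\le2c\|f\|$. The series converge uniformly, so continuity and measurability of the $\phi_s$ are preserved.

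**Proof of Proposition 1.** Let $f\in\overline{\mathcal G}$. Of the groups on which $f$ depends, take the finite ones in full and the first $N$ variables of the infinite ones, with $N$ large. Let $\operatorname{ex}_Nf$ be the average of $f$ over the permutations of these variables within groups. Then
$$\operatorname{Mn}(f)=\operatorname{Mn}(\operatorname{ex}_Nf)=\sum_m(\operatorname{ex}_Nf)(m)\,B_m,\tag{A.1}$$
where $m$ runs over the joint atoms and $B_m=\operatorname{Mn}(\mathbb I_m)$ is a Bernstein gamble. This gives the first row of the table.

Sampling boundedly many times from an urn of size $N$, with or without replacement, gives laws at distance $O(1/N)$. Hence
$$\limsup_N\|\operatorname{ex}_Nf\|\le\|\operatorname{Mn}(f)\|.\tag{A.2}$$

By uniform approximation, $\operatorname{Mn}$ maps continuous gambles to continuous gambles. By the Stone–Weierstrass theorem, every continuous $h$ on $\Theta$ is a sum of polynomial gambles $h_k$ with $\sum_k\|h_k\|<\infty$. By (A.2), we can write $h_k=\operatorname{Mn}(f_k)$ with $f_k\in\overline{\mathcal G}$ and $\|f_k\|\le\|h_k\|+2^{-k}$. Then $\sum_kf_k\in\mathcal C$ has image $h$.

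If $h$ is a countable non-negative combination of Bernstein gambles, the series converges uniformly by Dini's theorem. Grouping its terms, we can take all $f_k\ge0$. Conversely, a continuous $f\ge0$ is the uniform limit of an increasing sequence of non-negative gambles in $\overline{\mathcal G}$, so its image is such a series. This gives the second row.

For $f\in\mathcal B$, the gamble $\operatorname{Mn}(f)$ is Borel by a monotone class argument. The third row now follows from (1). □

**Proof of Proposition 2.** Write $\mathbb S:=\prod_l\operatorname{Sym}(n_l)$. Finite sets are controlled. So are subsets, finite unions and finite products of controlled sets, and therefore their conjugates. Continuous homomorphisms map controlled sets to controlled sets. If $H$ is a subgroup and $P_H$ is the projection onto its fixed vectors, then
$$\|\xi-P_H\xi\|\le d_H(\xi)\le2\|\xi-P_H\xi\|.\tag{A.3}$$

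*Step 1: one factor of each size.* For $n\ge243$, let $p=p(n)$ be the largest prime with $p^3\le n$. Bertrand's postulate gives $n<8p^3\le p^5$. We can therefore choose points $w_n\in\mathbb F_{p(n)}^5$ that are distinct for different $n$ with the same prime.

Evaluation at these points maps $\mathbb Z[t_1,\dots,t_5]$ onto every finite subproduct of $\prod_n\mathbb F_{p(n)}$, by the Chinese remainder theorem. So $\mathrm{EL}_3(\mathbb Z[t_1,\dots,t_5])$ has dense image in $\prod_n\mathrm{SL}_3(\mathbb F_{p(n)})$. Identify $\mathbb F_{p(n)}^3$ with a subset of $\{1,\dots,n\}$. By (EJ), this product is controlled in $\prod_n\operatorname{Sym}(n)$.

The involution $\operatorname{diag}(-1,-1,1)$ moves $p^3-p\ge n/10$ points. It is even because $\mathrm{SL}_3(\mathbb F_p)$ is perfect. By Lemma 8 below, $\prod_{n\ge243}\operatorname{Alt}(n)$ is controlled. Hence so is its diagonal image $\Delta$ in $\mathbb S$, which consists of the elements whose $l$th component is even and depends only on $n_l$.

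*Step 2: encoding the factors.* For $n\ge243$, let $Q=Q(n)$ be the largest power of $3$ with $9Q\le n$. Then $Q\ge27$ and $n<27Q$, so $n!\le Q^{54Q}$. Identify $9Q$ points of $\{1,\dots,n\}$ with $\mathbb F_Q\times\mathbb F_3^2$, and call $\{b\}\times\mathbb F_3^2$ *cell* $b$. All permutations constructed below fix the remaining points.

Put $r:=270C+5$. Let $\mathcal Z_n$ be the $\mathbb F_3$-vector space of $r$-tuples of polynomials over $\mathbb F_Q$ of degree at most $Q/5$. The translations $z\mapsto z(\cdot+b)$ have at least $Q^{rQ/5-1}\ge(n!)^C$ orbits on $\mathcal Z_n$. Choose $z_l\in\mathcal Z_{n_l}$ so that different factors of the same size get different orbits.

Let $R:=\prod_n\mathbb F_3^{\mathcal Z_n}$, a ring of functions. Let $R_d$ consist of those elements whose every component is a polynomial function of degree at most $d$ on $\mathcal Z_n$. Define a continuous homomorphism
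$$\Phi\colon R^2\rtimes\mathrm{SL}_2(R)\to\mathbb S$$
by letting $(u,M)$ act on cell $b$ of factor $l$ as $y\mapsto M(z)y+u(z)$, where $z=z_l(\cdot+b)$.

A *multiplier* is an element $\ell\in R$ with components
$$\ell_n(z)=\operatorname{Tr}\big(c_n\cdot z(a_n)\big),\qquad a_n\in\mathbb F_Q,\ c_n\in\mathbb F_Q^r,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_3$. For a *random* multiplier, the $a_n$ and $c_n$ are uniform and independent. A non-zero $z\in\mathcal Z_n$ has at most $Q/5$ zeros, so
$$\Pr\big(\ell_n(z)\ne0\big)\ge\tfrac45\cdot\tfrac23=\tfrac8{15}.\tag{A.4}$$

*Step 3: a controlled set.* Let $M_+(\ell)$ and $M_-(\ell)$ be the upper and lower unitriangular matrices with off-diagonal entry $\ell$. Let $\mathcal Q$ consist of $\Phi(R_0^2)$ and all $\Phi(M_\pm(\ell))$, where $\ell$ is a multiplier or $\ell=1$. We claim that $\mathcal Q$ is controlled.

Permutations of order dividing $3$ are even, so $\Phi(R_0^2)$ and $\Phi(M_\pm(1))$ lie in $\Delta$. For the same reason, $\Delta$ contains the element $T_a$ that moves cell $b$ to cell $b+a_n$. It also contains, for any scalars $e=(e_n)$, the element $D_e$ that acts on cell $b$ by $M_\pm(\operatorname{Tr}(e_nb))$.

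Each component $z_l^j$ of $z_l$ has degree below $Q-1$, so its values sum to zero. By (H), $z_l^j=\sigma_l^j-\rho_l^j$ for bijections $\sigma_l^j,\rho_l^j$ of $\mathbb F_Q$. Letting these permute the cells gives $2r$ fixed elements $\sigma^j,\rho^j$ of $\mathbb S$. For the multiplier with parameters $a$ and $c=(c^1,\dots,c^r)$,
$$\Phi(M_\pm(\ell))=T_a^{-1}\prod_{j=1}^r\Big[(\sigma^j)^{-1}D_{c^j}\,\sigma^j\,(\rho^j)^{-1}D_{-c^j}\,\rho^j\Big]\,T_a .$$
Indeed, both sides act on cell $b$ of factor $l$ by $M_\pm(\operatorname{Tr}(c_n\cdot z_l(a_n+b)))$, with $n=n_l$. All these elements thus lie in one finite product of conjugates of $\Delta$, which proves the claim.

*Step 4: $\Phi(R^2)$ is controlled.* The projection onto the $\Phi(R^2)$-fixed vectors commutes with the image of $\Phi$. By (A.3), it suffices to show that every unit vector $\xi$ orthogonal to these fixed vectors has $\varepsilon:=d_{\mathcal Q}(\xi)>1/200$.

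Decompose $\xi$ into eigenvectors of $R^2$. Their squared norms define a probability $\nu$ on the non-zero pairs $\chi=(\chi_1,\chi_2)$ of continuous linear functionals $R\to\mathbb F_3$. Each matrix $M$ used in $\mathcal Q$ permutes the eigenspaces, so
$$\nu\{\chi:\chi\circ M\in Y\}\le\nu(Y)+2\varepsilon\quad\text{for every set }Y.\tag{A.5}$$
Writing $(\ell\psi)(u):=\psi(\ell u)$, we have $\chi\circ M_-(\ell)=(\chi_1+\ell\chi_2,\chi_2)$. The formula for $M_+(\ell)$ is symmetric.

For a functional $\psi$, let $v(\psi)$ be the least $d$ such that $\psi$ does not vanish on $R_d$, with $v(0)=\infty$. Every function on $\mathcal Z_n$ is a polynomial, so $v(\psi)$ is finite for $\psi\ne0$. By (A.3), the pairs with $\min\{v(\chi_1),v(\chi_2)\}=0$ have total mass at most $\varepsilon^2$.

Suppose $1\le v(\psi)=d<\infty$. Then $\psi(\lambda u)\ne0$ for some $n$, some linear form $\lambda$ on $\mathcal Z_n$ and some $u\in R_{d-1}$ supported on component $n$. The map $\lambda\mapsto\psi(\lambda u)$ is therefore evaluation at a non-zero $z\in\mathcal Z_n$. By (A.4), a random multiplier satisfies
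$$\Pr\big(v(\ell\psi)<v(\psi)\big)\ge8/15.\tag{A.6}$$

Let $Y_0$, $Y_1$ and $Y_2$ be the sets on which $v(\chi_1)$ is respectively equal to, smaller than and larger than $v(\chi_2)$. Put $y_j:=\nu(Y_j)$. By (A.6), a random $M_-(\ell)$ sends any $\chi\in Y_0\cup Y_2$ with $v(\chi_2)\ge1$ into $Y_1$ with probability at least $8/15$. Averaging (A.5), and arguing symmetrically with $M_+(\ell)$, we get
$$y_1+2\varepsilon\ge\tfrac8{15}(y_0+y_2-\varepsilon^2),\qquad y_2+2\varepsilon\ge\tfrac8{15}(y_0+y_1-\varepsilon^2).$$
Adding these gives $23y_0\le7+60\varepsilon+16\varepsilon^2$.

On the other hand, $M_-(1)$ sends $Y_2$ into $Y_0$, and $M_+(1)$ sends $Y_1$ into $Y_0$. So (A.5) gives $3y_0\ge1-4\varepsilon$. For $\varepsilon\le1/200$, the first bound forces $y_0<0.32$ and the second $y_0>0.32$, a contradiction.

*Step 5: conclusion.* Let $\tau_l$ translate every cell of factor $l$ by $(1,0)$. It has order $3$ and moves more than $n_l/3$ points. An element of $R$ can take any prescribed constant value on the orbit of each $z_l$, because these orbits are disjoint. Hence $\prod_l\langle\tau_l\rangle\subseteq\Phi(R^2)$, and Lemma 8 completes the proof. □

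**Lemma 8.** *For countably many $l$, let $n_l\ge243$, and let $\tau_l\in\operatorname{Alt}(n_l)$ have order $2$ or $3$ and move at least $n_l/10$ points. If $\prod_l\langle\tau_l\rangle$ is controlled in $\prod_l\operatorname{Sym}(n_l)$, then so is $\mathbb A:=\prod_l\operatorname{Alt}(n_l)$.*

**Proof.** The element $\tau_l$ has $t\ge n_l/30$ non-trivial cycles, so its class in $\operatorname{Alt}(n_l)$ has at least $t!/2$ elements. By (LS), every element of $\operatorname{Alt}(n_l)$ is a product of $b$ conjugates of $\tau_l$, with $b$ an absolute constant. Take $s_{l1},\dots,s_{lk}$ from (K). Each set $H_j:=\prod_l\{1,s_{lj}\}$ lies in a product of $b$ conjugates of $\prod_l\langle\tau_l\rangle$, and is therefore controlled.

In a representation, let $A_j:=\prod_l\frac12(1+s_{lj})$. This is a product of commuting contractions, and an average of elements of $H_j$. Enumerate the factors. Let $V_l$ consist of the vectors that are fixed by the alternating factors before $l$ and orthogonal to those fixed by the $l$th. These $\mathbb A$-invariant spaces orthogonally decompose the complement of the $\mathbb A$-fixed vectors.

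For $\xi\in V_l$,
$$\|A_j\xi\|^2\le\|\tfrac12(1+s_{lj})\xi\|^2=\|\xi\|^2-\tfrac14\|s_{lj}\xi-\xi\|^2.$$
Sum over $j$ and $l$, and use (K). For every $\xi$ orthogonal to the fixed vectors, this gives
$$\tfrac\kappa4\|\xi\|^2\le\sum_j\big(\|\xi\|^2-\|A_j\xi\|^2\big)\le2\|\xi\|\sum_jd_{H_j}(\xi).$$
Apply this to $\xi-P_{\mathbb A}\xi$ and use (A.3). □

**Proof of Proposition 3.** Discard blocks of size one, and let $\mathbb S\subseteq\mathcal P$ be the product of the symmetric groups of the blocks. An $\mathbb S$-orbit $O$ is a product of atoms. It carries the product $\mu_O$ of their uniform distributions, and $Ef=\int f\,d\mu_O$ on $O$.

*Step 1: an averaging operator.* Only finitely many blocks have fewer than $243$ members, or no more members than possible values. In any other block, every sequence repeats a value, so the alternating group is transitive on each atom. Take the symmetric group on the exceptional blocks and the alternating group on the others. The resulting subgroup is transitive on every finite product of atoms, and is controlled by Proposition 2.

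By (A.3), there are then a finite $S_0$ and a constant $c_0$ with $\|\xi\|\le c_0d_{S_0}(\xi)$ for every mean-zero function $\xi$ on such a product. So the lazy symmetric random walk on $S_0$ has a spectral gap, uniformly over these products. A suitable convolution power is a symmetric probability $w$ with finite support $S$ for which $Tf:=\sum_sw(s)f\circ s$ satisfies
$$\|Tf-Ef\|_{L^2(\mu_O)}\le\tfrac1{40}\|f\|_{L^2(\mu_O)}\quad\text{for every orbit }O.\tag{A.7}$$
The bound extends from functions of finitely many blocks to all of $L^2(\mu_O)$ by density. Chebyshev's inequality now gives
$$\mu_O(V)\le\tfrac1{20}\quad\Longrightarrow\quad\mu_O\{T\mathbb I_V>\tfrac1{10}\}\le\tfrac12\mu_O(V).\tag{A.8}$$

*Step 2: ranking a small set.* Let $A$ be Borel with $E\mathbb I_A\le1/100$. Call a Borel set *elementary* if its intersection with each orbit is clopen in that orbit, and hence determined by finitely many blocks. By Lemma 9 below, $A\subseteq\bigcup_nU_n$ for increasing elementary sets $U_n$ with $E\mathbb I_{U_n}\le1/40$.

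Put $W_0:=\emptyset$. For $n\ge1$, define
$$U_n^0:=U_n,\qquad U_n^{t+1}:=U_n\cup\{T\mathbb I_{U_n^t}>\tfrac1{10}\},\qquad W_n:=\bigcup_tU_n^t .$$
These sets increase with $t$ and $n$. On an orbit, they are determined by the same finitely many blocks as $U_n$, so $W_n$ is elementary. Induction with (A.8) gives $E\mathbb I_{W_n}\le1/20$. By construction, $T\mathbb I_{W_n}\le1/10$ outside $W_n$.

Next define
$$V_{n,0}:=W_n\setminus W_{n-1},\qquad V_{n,j+1}:=V_{n,j}\cap\{T\mathbb I_{V_{n,j}}>\tfrac1{10}\}.$$
Fix $n$ and an orbit. There these sets are determined by a fixed finite set of blocks, and their measures at least halve at each step, by (A.8). So they eventually miss the orbit entirely. We can therefore define a Borel function by
$$\operatorname{rk}(x):=n+\tfrac1{j+1}\quad\text{for }x\in V_{n,j}\setminus V_{n,j+1},$$
and $\operatorname{rk}(x):=\infty$ outside $W:=\bigcup_nW_n$.

If $x\in V_{n,j}\setminus V_{n,j+1}$, all points of rank at most $\operatorname{rk}(x)$ lie in $W_{n-1}\cup V_{n,j}$. If $x\notin W$, then $T\mathbb I_W(x)\le1/10$. Consequently,
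$$w\{s:\operatorname{rk}(sx)>\operatorname{rk}(x)\}\ge\tfrac45\ \text{ for }x\in W,\qquad w\{s:\operatorname{rk}(sx)<\operatorname{rk}(x)\}\le\tfrac15\ \text{ for }x\in\Omega.\tag{A.9}$$

*Step 3: halving.* We may assume $Ef=0$ and $\|f\|\le1$. By (A.7), the set $A:=\{|Tf|>1/4\}$ has $E\mathbb I_A\le1/100$. Rank it as in Step 2, and put $u:=\mathbb I_ATf$. For $x\in A$, let
$$\psi_s(x):=\frac{w(s)\,u(x)\,\mathbb I_{\{\operatorname{rk}(sx)>\operatorname{rk}(x)\}}}{w\{s':\operatorname{rk}(s'x)>\operatorname{rk}(x)\}},$$
and let $\psi_s:=0$ elsewhere. Then $\sum_s\psi_s=u$ and $\|\psi_s\|\le1$. By (A.9) and the symmetry of $w$, the gamble $u':=\sum_s\psi_s\circ s^{-1}$ has norm at most $\frac15\cdot\frac54=\frac14$.

So $f':=Tf-u+u'$ has norm at most $1/2$, and
$$f-f'=\sum_sw(s)(f-f\circ s)+\sum_s(\psi_s-\psi_s\circ s^{-1}).$$
As $S$ is symmetric, the right-hand side is $\partial_S\phi$ with $\|\phi\|\le2$. In particular $Ef'=0$, and the halving argument applies. □

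**Lemma 9.** *In the setting of the preceding proof, let $A$ be Borel and $\eta>0$. Then $A$ is contained in a countable union $U$ of elementary sets with $E\mathbb I_{U\setminus A}\le\eta$ everywhere.*

**Proof.** The sets with this property for all $\eta$ include the algebra of clopen sets. If $A_n\uparrow A$, take the union of covers of the $A_n$ with errors $\eta2^{-n}$.

If $A_n\downarrow A$, let $Y_n$ be the set where $n$ is the first index with $E\mathbb I_{A_n\setminus A}\le\eta/2$. The $Y_n$ are invariant Borel sets that partition $\Omega$. If $U_n$ covers $A_n$ with error $\eta/2$, then $\bigcup_n(Y_n\cap U_n)$ covers $A$ with error $\eta$. The monotone class theorem completes the proof. □

**Proof of Theorem 4.** *Part (i).* The Bernstein gambles in (A.1) are linearly independent. For the infinite groups this is Ref. [1, Proposition 14], and the finite groups contribute disjoint indicators. So $\operatorname{Mn}(f)=0$ implies $\operatorname{ex}_Nf=0$, and $f=f-\operatorname{ex}_Nf\in\mathcal I_{\overline{\mathcal G}}$.

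*Part (ii), Borel gambles.* Partition each infinite group $i$ into finite sets $A_{i1},A_{i2},\dots$ of sizes $a_{ik}$. Choosing the sizes successively and large enough, we can ensure that the sums $a_{ik}+a_{i,k+1}$ are pairwise distinct, and that
$$a_{i,k+1}\ge a_{ik}^{16},\qquad\sum_{i,k}2q_ia_{ik}^{-1/4}\le\tfrac1{10}.\tag{A.10}$$
The first family of blocks consists of the finite groups and the sets $A_{ik}\cup A_{i,k+1}$ with $k$ odd. The second consists of these sets with $k$ even. Both satisfy the factorial condition, so Proposition 3 applies to their averaging operators $E_1$ and $E_2$.

We suppress $i$ where possible. For $x\in\Omega$, let $e_k$ and $u_k$ be its relative frequencies on $A_k$ and on $A_k\cup A_{k+1}$. Call $x$ *bad at* $(i,k)$ if $\|e_k-u_k\|_1>a_k^{-1/4}$, or if some value $z$ occurring in $A_k$ has $u_k(z)<a_k^{-2}$.

A uniform shuffle of $A_k\cup A_{k+1}$ leaves $u_k$ fixed and gives $\|e_k-u_k\|_1$ an expectation of at most $\sqrt{q_i/a_k}$. So the shuffled point is bad at $(i,k)$ with probability at most $\sqrt{q_i}\,a_k^{-1/4}+q_i/a_k\le2q_ia_k^{-1/4}$. Let $Y_1$ and $Y_2$ be the sets of points that are bad somewhere with $k$ odd and even, respectively. Then
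$$E_1\mathbb I_{Y_1}\le\tfrac1{10},\qquad E_2\mathbb I_{Y_2}\le\tfrac1{10}.\tag{A.11}$$

Fix $x\notin Y_1\cup Y_2$. Then
$$\|u_k-u_{k+1}\|_1\le2a_k/a_{k+1}+a_{k+1}^{-1/4}\le2a_{k+1}^{-1/4}.$$
Hence $u_k$ converges to some $\theta_i$, with $\|u_k-\theta_i\|_1\le4a_k^{-4}$. Every value $z$ that occurs in $A_k$ therefore has $\theta_i(z)\ge a_k^{-2}/2$. Complete $\theta$ with the counts of $x$ in the finite groups.

Shuffle $x$ in the first family of blocks and then in the second. We claim that the resulting law is within $1/10$ of $\mu_\theta$, in the distance $\sup_B|\mu(B)-\mu'(B)|$. The groups are shuffled independently, and the finite ones get exactly the right law. So consider one infinite group.

After the first shuffle, the contents of the $A_k$ with $k$ odd are independent samples without replacement from the urns $u_k$. Each is within $a_k^2/a_{k+1}+4a_k^{-3}\le1/a_k$ of an i.i.d. sample from $\theta_i$. In particular, this handles $A_1$, which the second shuffle does not move.

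Now let $k$ be even. Condition on the samples in $A_1,A_3,\dots,A_{k-1}$ and on the final outcome on $A_1\cup\dots\cup A_{k-1}$. This fixes the counts in $A_k$ after the first shuffle. They involve only values that $x$ takes on $A_{k-1}\cup A_k$, and these have $\theta_i(z)\ge a_k^{-2}/2$. The counts in $A_{k+1}$ are still within $1/a_{k+1}$ of the multinomial law $\operatorname{Mult}(a_{k+1},\theta_i)$.

Adding one fixed occurrence of $z$ to $\operatorname{Mult}(M,\theta_i)$ gives a law with density $N_z/((M+1)\theta_i(z))$ with respect to $\operatorname{Mult}(M+1,\theta_i)$, where $N_z$ is the count of $z$. By the Cauchy–Schwarz inequality, the two laws are at distance at most $(M\theta_i(z))^{-1/2}$. Replacing the $a_k$ fixed values by random ones, one at a time, thus costs at most
$$a_k\,(2a_k^2/a_{k+1})^{1/2}\le1/a_k.$$
The second shuffle arranges the combined counts uniformly. The conditional law of the final outcome on $A_k\cup A_{k+1}$ is therefore within $1/a_k+1/a_{k+1}$ of the i.i.d. law. Coupling successively, the total error is at most $\sum_{i,k}1/a_{ik}\le1/10$, as claimed.

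Let $f\in\mathcal B$ have $\operatorname{Mn}(f)=0$, and put $g:=E_1E_2f$. By the claim, $|g|\le\|f\|/5$ outside $Y_1\cup Y_2$. By (A.11), the gamble
$$f':=g\,\mathbb I_{\Omega\setminus(Y_1\cup Y_2)}+E_1(g\,\mathbb I_{Y_1})+E_2(g\,\mathbb I_{Y_2\setminus Y_1})$$
has norm at most $\frac25\|f\|$. Four applications of Proposition 3 give $f-f'=\partial_S\phi$ with $\|\phi\|\le c\|f\|$, where $S$ and $c$ do not depend on $f$. Thus $\operatorname{Mn}(f')=0$, and the halving argument proves the Borel case.

*Part (ii), continuous gambles.* Let $S$ and $c$ be as in the completed Borel case, and let $f\in\mathcal C$ have $\operatorname{Mn}(f)=0$. For every finite signed measure $\nu$, with norms taken in the dual of $\mathcal C$, the Borel case gives
$$\int f\,d\nu\le c\|f\|\sum_{s\in S}\|\nu-s_*\nu\|.$$
The right-hand side is the supremum of $\nu$ over the convex set $\{\partial_S\phi:\phi_s\in\mathcal C,\ \|\phi\|\le c\|f\|\}$. By the Hahn–Banach theorem, $f$ lies in the uniform closure of this set. The halving argument gives the result, with constant $2c$.

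*Part (iii).* We choose disjoint finite sets $F_1,F_2,\dots$ of finite groups. Each $i\in F_k$ receives a *reference atom*, whose elements carry *labels* in $\{1,\dots,n\}$. Here $n\ge2$ depends only on $k$, and $N:=|F_k|=(n!)^{4k+6}$.

- If F1 fails, use groups with $2\le n_i\le q_i$. The atom consists of the arrangements of $n_i$ distinct values, the label is the parity of the arrangement, and $n=2$.
- If F2 fails, use groups of a common size $n$. The atom consists of the sequences in which one given value occurs once and another fills the remaining positions. The label is the position of the first value. Since F2 fails for every $C$, enough unused groups are available at each stage.

In both cases, each permutation of a group induces a permutation of its labels, and the label is uniform on the atom. Fix $\theta^*\in\Theta$ with all these reference counts.

Let $Z_k$ be the clopen event that all groups in $F_k$ lie in their reference atoms and that the number of them with label $1$ differs from $N/n$ by more than $2^{k+1}\sqrt N$. By Chebyshev's inequality,
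$$\mu_\theta(Z_k)\le4^{-k-2}\quad\text{for all }\theta\in\Theta.\tag{A.12}$$

Take a finite $S\subseteq\mathcal P$ and any $k\ge|S|$. By the pigeonhole principle, there are $M\ge N/(n!)^k$ groups in $F_k$ on which each $s\in S$ induces a common permutation of the labels. Let $\nu_k$ be the uniform law on the reference atoms of $F_k$, conditioned on these $M$ labels being equal. It is $S$-invariant.

The contribution of these $M$ groups to the count of label $1$ differs from $M/n$ by at least $M/n\ge2^{k+2}\sqrt N$. The contribution of the other groups is within $\sqrt N$ of its mean with probability at least $3/4$. Hence $\nu_k(Z_k)\ge3/4$.

Let $\nu_S$ be obtained from $\mu_{\theta^*}$ by replacing its factor on $F_k$ by $\nu_k$, for all $k\ge|S|$. This is an $S$-invariant probability measure. Consider
$$f:=\sum_k2^{-k}\big(\mathbb I_{Z_k}-\operatorname{Mn}(\mathbb I_{Z_k})\circ\hat\theta\big).$$
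Each term depends only on the groups in $F_k$, so $f\in\mathcal C$. By (1), $\operatorname{Mn}(f)=0$. For every finite $S$,
$$\int f\,d\nu_S=\sum_{k\ge|S|}2^{-k}\big(\nu_k(Z_k)-\mu_{\theta^*}(Z_k)\big)>0.$$
Since $\nu_S$ annihilates every Borel $\partial_S\phi$, it follows that $f\notin\mathcal I_{\mathcal B}$.

Finally, let $Z:=\limsup_kZ_k$. By (A.12), $\operatorname{Mn}(\mathbb I_Z)=0$, whereas $\nu_S(Z)\ge3/4$ for every $S$. Direct the finite sets $S$ by inclusion, and let $P$ be a weak* cluster point of the $\nu_S$ in the dual of $\mathcal B$. Then $P$ is a $\mathcal P$-invariant linear prevision with $P(\mathbb I_Z)\ge3/4$. □

**Proof of Theorem 5.** If $\mathcal H$ is coherent relative to the stated pair, then (2) defines a coherent set, by the linearity of $\operatorname{Mn}$. This set is partially exchangeable because $\operatorname{Mn}$ vanishes on $\mathcal I_{\mathcal K}$.

Conversely, let $\mathcal D$ be coherent and partially exchangeable, and put $\mathcal H:=\operatorname{Mn}(\mathcal D)$. By Theorem 4, two gambles in $\mathcal K$ with the same image differ by an element of $\mathcal I_{\mathcal K}$. Compatibility then gives (2), and $\mathcal H$ inherits D1–D4 from $\mathcal D$. Any subset of $\operatorname{Mn}(\mathcal K)$ satisfying (2) equals $\operatorname{Mn}(\mathcal D)$, which gives uniqueness.

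If the factorial condition fails, take $f$ from Theorem 4(iii). For $\mathcal K\in\{\mathcal C,\mathcal B\}$, put
$$\mathcal D:=\{g\in\mathcal K:\operatorname{Mn}(g)>0\}\cup\{\lambda f+u:\lambda>0,\ u\in\mathcal I_{\mathcal K}\}.$$
Since $\operatorname{Mn}(f)=0$, this set satisfies D2–D4 and is compatible with $\mathcal I_{\mathcal K}$. It satisfies D1 because $f\notin\mathcal I_{\mathcal K}$. It contains $f$ but not $0$, although both have the same image, so (2) is impossible. □

**Proof of Theorem 6.** If $\underline R$ is coherent, then $\underline R\circ\operatorname{Mn}$ is coherent and partially exchangeable, because $\operatorname{Mn}$ is linear and positive, fixes constants and vanishes on $\mathcal I_{\mathcal B}$.

Conversely, let $\underline P$ be coherent and partially exchangeable. Then $\underline R(h):=\underline P(h\circ\hat\theta)$ is coherent. By (1) and Theorem 4(ii), $f-\operatorname{Mn}(f)\circ\hat\theta\in\mathcal I_{\mathcal B}$, so $\underline P(f)=\underline R(\operatorname{Mn}(f))$. Uniqueness follows from (1). The last statement follows from Theorem 4(iii), since a representation would force $P(\mathbb I_Z)=P(0)=0$. □

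**Proof of Corollary 7.** By Theorem 5, an extension exists exactly when $\mathcal H_0=\mathcal H\cap\mathcal V(\Theta)$ for a set $\mathcal H$ of Borel gambles that is coherent in the ordinary sense. Such an intersection is itself coherent in the ordinary sense.

Conversely, suppose $\mathcal H_0$ is coherent in the ordinary sense. Let $\mathcal H$ consist of all Borel gambles $h>0$ and all Borel gambles that dominate an element of $\mathcal H_0$. It satisfies D2–D4. If a polynomial gamble $h$ dominates $h_0\in\mathcal H_0$, then $h-h_0\in\mathcal H_0\cup\{0\}$, so $h\in\mathcal H_0$. Hence $\mathcal H\cap\mathcal V(\Theta)=\mathcal H_0$, which also gives D1. □
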